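# Two-Way Mean Group Estimation with a Bounded Number of Observations per Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average slope in a correlated random coefficient panel with $K$ regressors and fixed $T$. The second set of fixed effects may grow in proportion to the number of units $N$, as it does in worker–firm data. We prove that the two-way mean group estimator of Lu and Su (2025) remains $\sqrt N$-consistent for every pattern of effects whose leverage is below a constant, provided the regressors have smooth densities and $T\ge K+3$. No spectral gap is required of the underlying network. A reweighted version is asymptotically normal and admits valid jackknife intervals, and the original procedure is valid whenever the leverage tends to zero. For spherical regressors we give an explicit leverage threshold that is optimal to within two periods. For general regressors no distribution-free threshold exists. The main tool is a new dimension-free bound on the expected inverse of a sum of independent random matrices.

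## 1 Introduction

Mean group estimation (Pesaran and Smith, 1995) recovers an average slope even when the slopes are correlated with the regressors. Lu and Su (2025) combine it with time effects in short panels. They estimate all slopes and effects by least squares with dummy variables, average the slopes, and use the jackknife for inference. We follow them in calling this the two-way mean group (TW-MG) estimator. Their panel is balanced, so each time effect is shared by all $N$ units.

Many two-way regressions are much sparser. Wage equations contain firm effects (Abowd, Kramarz and Margolis, 1999), and achievement equations contain teacher effects. Firm-level studies absorb local shocks with industry-by-year and region-by-year effects. Each such effect may be informed by only a few units. We therefore consider

$$y_{it}=\beta_i'x_{it}+\alpha_i+z_{it}'\delta+u_{it}^\dagger,\qquad \beta_i=\beta^0+\eta_i,\qquad i\in[N],\ t\in[T]. \tag{1.1}$$

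Here $x_{it}$ is $K\times1$, $E\eta_i=0$, and $z_{it}$ holds arbitrary dummies or other controls. The error $u_{it}^\dagger$ may contain demeaned interactive effects. The dimension of $\delta$ may be proportional to $N$ while $T$ stays fixed.

In this model no single slope or effect need be consistently estimable. There is also a difficulty that does not arise with a common slope. Each unit spends $K$ degrees of freedom on its own slope, and the directions it gives up are random. By chance, the units that inform some effect may all give up nearly the same direction. That effect is then barely identified, and its estimation error passes to other slopes and effects. With boundedly many observations per effect, such accidents should be expected somewhere in a large sample. The question is whether the average slope survives them.

We answer this question in terms of one observable number, the largest leverage $h$ of any unit in the regression on $z_{it}$ after within-unit demeaning. There are three main results.

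First, if $T\ge K+3$ and $h$ is below a constant, TW-MG has mean squared error of order $1/N$ (Theorem 3.2). This holds for every sample size and every design. The condition on $T$ is the weakest possible.

Second, under the same leverage bound, a reweighted estimator is asymptotically normal and its jackknife interval is valid, with length of order $N^{-1/2}$. The unmodified procedure of Lu and Su is valid if $h\to0$, however slowly (Theorem 3.3).

Third, we determine how far these results can go. With spherical regressors it suffices that every unit retain more than $K+3$ residual degrees of freedom, while $K+1$ is not enough (Theorem 4.1). In contrast, for every $T$ and every positive bound on $h$, there is an identified design with noncentral normal regressors in which the variance of TW-MG diverges (Theorem 4.2).

The positive results rest on a bound for the expected inverse of a sum of independent, singular and differently distributed random matrices (Theorem 3.1). The bound does not depend on the dimension, and it holds even when the smallest eigenvalue tends to zero.

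Our paper connects two literatures. Chamberlain (1992), Arellano and Bonhomme (2012), Graham and Powell (2012), Pesaran and Yang (2026), and Lu and Su (2025) study random coefficients with fixed $T$ and a common parameter of fixed dimension. Cattaneo, Jansson and Newey (2018), Jochmans and Weidner (2019), and Verdier (2020) allow many fixed effects, but do not study averages of unit-specific slopes. Closest on that side are Kline, Saggio and Sølvsten (2020), who cover general linear contrasts under conditions on the realized design. In (1.1), the behavior of the realized design is what has to be established. We know of no earlier $\sqrt N$ result for the average slope under primitive conditions with a bounded number of observations per effect.

Existing matrix inequalities do not supply one. The matrix Chernoff inequality (Tropp, 2012) needs $h$ of order $1/\log N$, and Theorem 4.2 shows that this order is necessary for discrete regressors. The lower-tail bounds of Oliveira (2016) and Mourtada (2022) avoid the logarithm but concern identically distributed summands.

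Section 2 describes the procedures. Section 3 states the main theorems, Section 4 studies the admissible leverage, and Section 5 concludes. Appendix S1 proves the theorems and Appendix S2 proves the lemmas.

*Notation.* Let $[N]=\{1,\dots,N\}$ and $n=T-1$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_{\rm sp}$, and $\preceq$ is the positive semidefinite order. For a subspace $\mathcal S$, $P_{\mathcal S}$ is the orthogonal projection on it and $M_{\mathcal S}=I-P_{\mathcal S}$. For random subspaces, "uniform" and "density" refer to the rotation-invariant probability measure. Positive constants $c$ and $C$ depend only on $T$, $K$ and the constants in the assumptions.

## 2 Model, Estimation and Inference Procedure

### 2.1 Model

Stack the $T$ observations of unit $i$ in $\mathbf y_i,\mathbf x_i,\mathbf z_i,\mathbf u_i^\dagger$. The calendar dates may differ across units. Let the columns of the $T\times n$ matrix $\Psi$ be an orthonormal basis of the vectors that sum to zero. A dot denotes premultiplication by $\Psi'$, which removes $\alpha_i$. Then

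$$\dot{\mathbf y}_i=\dot{\mathbf x}_i\beta_i+W_i\theta+\dot{\mathbf u}_i, \tag{2.1}$$

where the $n\times J$ matrices $W_i$ are the blocks of an orthonormal basis for the column space of the stacked $\dot{\mathbf z}_i$. Put $\Sigma_i=W_i'W_i$, so that $\sum_i\Sigma_i=I_J$. The *leverage* of unit $i$ is

$$h_i=\operatorname{tr}\Sigma_i=\operatorname{tr}\Big[\dot{\mathbf z}_i\Big(\sum_j\dot{\mathbf z}_j'\dot{\mathbf z}_j\Big)^{+}\dot{\mathbf z}_i'\Big].$$

Throughout, $h$ is a nonrandom upper bound on $\max_ih_i$. Note that $J=\sum_ih_i\le Nh$.

**Remark 2.1 (Examples).** Time effects in a balanced panel give $h=n/N$. Cell-by-period effects with at least $m$ units per cell give $h=n/m$. So do time effects in a rotating panel with $m$ entrants per date, however long the panel runs. For firm effects, place a unit resistor between the two employers of each worker in each pair of periods. Then $h_i$ is the sum of the effective resistances across worker $i$'s resistors. It is of order $1/m$ in an $m$-regular expander, even if no two workers share a job history. Except in the first example, $J$ can be proportional to $N$ while $h$ is a small constant.

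**Remark 2.2 (Interactive effects).** Suppose the outcome contains $\lambda_i^{o\prime}f_t$. Lu and Su require the loadings to be mean independent of the regressors, net of additive effects. If $z_{it}$ contains cell-by-period dummies for several overlapping classifications, all additive cell components of $\lambda_i^o$ are absorbed by $\delta$. Those components may be correlated with the regressors in any way. Only the remainder enters $u_{it}^\dagger$.

### 2.2 Estimation procedure

Fix a unit vector $a\in\mathbb R^K$. The targets are $b^0=a'\beta^0$ and $\bar b=N^{-1}\sum_ia'\beta_i$. Call $\chi_1,\dots,\chi_N\in\mathbb R^n$ *balancing weights* if

$$\dot{\mathbf x}_i'\chi_i=a\ \text{ for all }i,\qquad \sum_iW_i'\chi_i=0. \tag{2.2}$$

For such weights,

$$\hat b\equiv\frac1N\sum_i\chi_i'\dot{\mathbf y}_i=\bar b+\frac1N\sum_i\chi_i'\dot{\mathbf u}_i. \tag{2.3}$$

Let $\mathcal S_i$ be the column space of $\dot{\mathbf x}_i$, and define

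$$M_i=M_{\mathcal S_i},\qquad w_i=\dot{\mathbf x}_i(\dot{\mathbf x}_i'\dot{\mathbf x}_i)^{-1}a,\qquad \bar w=\sum_iW_i'w_i,\qquad L=\sum_iW_i'M_iW_i.$$

Least squares in (2.1) gives $\hat\theta=L^{-1}\sum_iW_i'M_i\dot{\mathbf y}_i$ and $a'\hat\beta_i=w_i'(\dot{\mathbf y}_i-W_i\hat\theta)$. The TW-MG estimator $\hat b^{MG}=N^{-1}\sum_ia'\hat\beta_i$ is therefore (2.3) with

$$\chi_i^{MG}=w_i-M_iW_iL^{-1}\bar w,\qquad \sum_i\|\chi_i^{MG}\|^2=\sum_i\|w_i\|^2+\bar w'L^{-1}\bar w. \tag{2.4}$$

These weights minimize $\sum_i\|\chi_i\|^2$ subject to (2.2).

We also use the *flattened* weights $\chi^F$, which minimize $\sum_i\|\chi_i\|^{5/2}$ subject to (2.2), and the corresponding estimator $\hat b^F$. This convex program prevents a few units from carrying most of the variance. Javanmard and Montanari (2014) constrain debiasing weights for the same purpose.

### 2.3 Inference procedure

Let $L_{-i}=L-W_i'M_iW_i$, and let $\hat\theta^{(-i)}$ be the least squares estimate without unit $i$. For either choice of weights, define

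$$\tilde b_i=\chi_i'\big(\dot{\mathbf y}_i-W_i\hat\theta^{(-i)}\big),\qquad \hat\Omega=\frac1{N-1}\sum_i\Big(\tilde b_i-\frac1N\sum_j\tilde b_j\Big)^2.$$

With $z_{\tau/2}$ the upper $\tau/2$ normal quantile, the confidence interval is

$$\hat b\pm z_{\tau/2}\sqrt{\hat\Omega/N}. \tag{2.5}$$

**Remark 2.3 (Relation to the jackknife).** By (2.2), $N\hat b=\sum_j\chi_j'(\dot{\mathbf y}_j-W_j\hat\theta^{(-i)})$. For the weights (2.4), the leave-one-out normal equations reduce the terms with $j\ne i$ to $(N-1)\hat b^{MG(-i)}$. Hence $\tilde b_i=N\hat b^{MG}-(N-1)\hat b^{MG(-i)}$, and $\hat\Omega$ is exactly the jackknife variance estimator of Lu and Su.

## 3 Asymptotic Properties of the Estimators

### 3.1 Basic assumptions

Let $\mathcal C_N$ be a sigma-field that contains all $\mathbf z_i$ and any common shocks. Let $\mathcal F_N$ be generated by $\mathcal C_N$ and all $(\mathbf x_i,\beta_i)$. Fix constants $0<\underline c<\bar c<\infty$.

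**Assumption 3.1.** Given $\mathcal C_N$, the $\dot{\mathbf x}_i$ are independent and have continuously differentiable densities $p_i$ on $\mathbb R^{n\times K}$ such that

(i) $p_i(x)\ge\underline c$ whenever $\|x\|\le\underline c$;

(ii) $p_i(x)+\|x\|\,\|\nabla p_i(x)\|\le\bar c\,(1+\|x\|)^{-nK-1}$ for all $x$.

**Assumption 3.2.** (i) Given $\mathcal F_N$, the $\dot{\mathbf u}_i$ are independent, with mean zero, variance at least $\underline cI_n$, and fourth moment $E(\|\dot{\mathbf u}_i\|^4\mid\mathcal F_N)\le\bar c$.

(ii) $\eta_1,\eta_2,\dots$ are i.i.d. with mean zero and finite fourth moments.

Assumption 3.1 lets the law of the regressors vary across units and depend on the effects. For example, it holds if

$$x_{it}=\mu_i+\Pi'z_{it}+\gamma_i'f_t+v_{it},$$

where the two middle terms are bounded and $\mathcal C_N$-measurable, and the paths of $v_{it}$ are conditionally independent centered normal vectors whose covariance eigenvalues are bounded above and away from zero. Part (i) says that units with little within variation can occur.

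Assumption 3.2 permits serial correlation and heteroskedasticity of unknown form. The slopes may be correlated with both the regressors and the matching.

### 3.2 A dimension-free bound and $\sqrt N$-consistency

**Theorem 3.1.** *Let $T\ge K+3$ and let Assumption 3.1 hold. There are constants $h_0>0$ and $C$, depending only on $(T,K,\underline c,\bar c)$, such that if $h\le h_0$, then $L$ is almost surely nonsingular and*

$$E(L^{-1}\mid\mathcal C_N)\preceq C\,I_J.$$

The theorem does not bound $\|L^{-1}\|_{\rm sp}$. That norm diverges already for disjoint cells of fixed size, because some cell will have nearly identical subspaces $\mathcal S_i$. Below, $h_0$ is decreased where necessary, still depending only on $(T,K,\underline c,\bar c)$. Let $\Omega_\eta=E(a'\eta_i)^2$.

**Theorem 3.2.** *Let $T\ge K+3$ and $h\le h_0$, and let Assumptions 3.1–3.2 hold. Then*

$$E\sum_i\|\chi_i^{MG}\|^2\le CN,\qquad E\sum_i\|\chi_i^{F}\|^{5/2}\le CN.$$

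*Both $\hat b^{MG}$ and $\hat b^F$ are unbiased for $b^0$, and both satisfy*

$$E(\hat b-\bar b)^2\le C/N,\qquad E(\hat b-b^0)^2\le(C+\Omega_\eta)/N.$$

**Remark 3.1 (Idea of the proof).** We draw a heavy-tailed vector $\vartheta$ independently of the regressors. We then discard part of each unit's residual space, choosing what is kept so that it says little about $\vartheta$. This is arranged so that, given what is kept, $\vartheta$ is exactly normal with the reduced information matrix as its precision. Hence $EL^{-1}$ is at most the variance of $\vartheta$. The law of $\vartheta$ has a second representation as a normal mixture that involves only scalar weights, and this yields a self-bounding inequality for its variance. Planting a solution is a familiar device for random constraint problems (Achlioptas and Coja-Oghlan, 2008). Scale mixtures of the second kind are used for gradient fields by Brydges and Spencer (2012). The coupling that joins the two appears to be new.

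**Remark 3.2 (The balanced panel).** In the notation of Lu and Su, the inner matrix in the Woodbury expansion of $\hat{\mathbf Q}^{-1}$ is $I-\mathbf C'[\mathbf Q^{(d)}]^{-1}\mathbf C$. On demeaned vectors this is our $L$. Their expansion displays $I+\mathbf C'\mathbf C$ instead, whose inverse is automatically bounded, so the need to control $L^{-1}$ is not visible there. We use none of their results. With normal regressors, their inverse moment condition requires $T\ge K+5$.

### 3.3 Asymptotic inference

Define $\Omega_{1N}=N^{-1}\sum_i\chi_i'\operatorname{Var}(\dot{\mathbf u}_i\mid\mathcal F_N)\chi_i$ and $\Omega_N=\Omega_{1N}+\Omega_\eta$.

**Theorem 3.3.** *Let $T\ge K+3$ and let Assumptions 3.1–3.2 hold. Suppose that either (a) $\chi=\chi^F$ and $h\le h_0$, or (b) $\chi=\chi^{MG}$ and $h\to0$. Then, as $N\to\infty$:*

*(i) $\sqrt N(\hat b-\bar b)/\Omega_{1N}^{1/2}\overset d\to N(0,1)$. If $\Omega_{1N}$ has a probability limit, possibly random, then also $\sqrt N(\hat b-b^0)/\Omega_N^{1/2}\overset d\to N(0,1)$.*

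*(ii) $\hat\Omega\ge\Omega_N-o_p(1)$. Hence (2.5) covers $\bar b$ with asymptotic probability at least $1-\tau$. The same holds for $b^0$ if $\Omega_{1N}$ has a probability limit.*

*(iii) In case (a), $|\hat\Omega^{1/2}-\Omega_N^{1/2}|\le\Delta_N+o_p(1)$ with $E\Delta_N^2\le Ch$, so (2.5) has length $O_p(N^{-1/2})$. In case (b), $\hat\Omega-\Omega_N\overset p\to0$ if $h\log N\to0$.*

The convergence of $\Omega_{1N}$ is needed only for inference on the population target. It corresponds to Assumption 3.2(ii) of Lu and Su. The inequality in (ii) reflects the upward bias of the jackknife (Efron and Stein, 1981), which can matter at first order with many regressors (El Karoui and Purdom, 2018). Part (iii) bounds the excess in terms of the leverage.

## 4 How Much Leverage Is Admissible?

### 4.1 Spherical regressors

The constant $h_0$ produced by our proof is very small. Under rotational symmetry the same method gives an explicit threshold, and the leverage need not be small.

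**Theorem 4.1.** *Suppose that, given $\mathcal C_N$, the $\dot{\mathbf x}_i$ are independent, have rank $K$ almost surely, and have laws invariant under left multiplication by orthogonal matrices. Suppose also that $E(\|w_i\|^2\mid\mathcal C_N)\le\omega$.*

*(i) If $h<T-K-4$, then, with $\kappa=(T-3)/(T-K-4-h)$,*

$$E(L^{-1}\mid\mathcal C_N)\preceq\kappa I_J,\qquad E\Big(\sum_i\|\chi_i^{MG}\|^2\,\Big|\,\mathcal C_N\Big)\le\omega(N+\kappa J).$$

*(ii) For every $T\ge K+2$ there are designs with $h=T-K-2$ and standard normal regressors for which $N^{-1}\sum_i\|\chi_i^{MG}\|^2\to\infty$ almost surely.*

Unit $i$ has $T-1-h_i$ residual degrees of freedom after all fixed effects are removed. Under Assumption 3.2, part (i) gives the $\sqrt N$ rate whenever these exceed $K+3$ by a fixed margin, however the effects link the units. The number of effects may then approach $(T-K-4)N$. By part (ii), $K+1$ degrees of freedom do not suffice. Taking $T=K+2$ in part (ii) shows that the requirement $T\ge K+3$ in Theorem 3.2 cannot be weakened.

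### 4.2 General regressors

**Theorem 4.2.** *Let $K=1$ and $T\ge4$.*

*(i) For every $h>0$ there are $\sigma>0$ and a sequence of worker–firm designs, with $N\to\infty$ and leverage at most $h$, having the following property. If the $\mathbf x_i$ are i.i.d. $N((1,0,\dots,0)',\sigma^2I_T)$, then $L$ is almost surely nonsingular, but $\sum_i\|\chi_i^{MG}\|^2\ge10^{-9}N^8$ with probability at least $0.7$.*

*(ii) Let the $\dot{\mathbf x}_i$ be i.i.d. and uniform on two linearly independent vectors. With cell-by-period effects and cells of size $m\le\frac12\log_2N$, the probability that balancing weights exist tends to zero.*

Thus $h_0$ must depend on the law of the regressors. Moreover, without a continuity condition the leverage must in general be of order $1/\log N$.

**Remark 4.1 (Other estimators).** With i.i.d. standard normal errors and unrestricted coefficients, least squares is minimax for $\bar b$ given the design, with risk $N^{-2}\sum_i\|\chi_i^{MG}\|^2$. When no balancing weights exist, $\bar b$ is not identified given the design. In this sense the negative results apply to every estimator.

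## 5 Conclusion

An average slope can be estimated at the parametric rate when every slope and every fixed effect rests on a bounded number of observations. For smoothly distributed regressors, a bound on leverage is the only requirement on the pattern of effects, and jackknife inference remains available.

Several questions remain open. We have not closed the two-period gap in Theorem 4.1, and we have no numerically useful value of $h_0$ for noncentral regressors. At constant leverage, we prove normality for the flattened weights but not for the least squares weights, and the intervals may be conservative.

## S1 Proofs of the Main Results

Calculations that involve only the design are conditional on $\mathcal C_N$, so the $W_i$ are fixed. We repeatedly use

$$\Big(\sum_is_i\Sigma_i\Big)^{-1}\preceq\sum_is_i^{-1}\Sigma_i\qquad(s_i>0). \tag{S.1}$$

This follows from $(\xi'v)^2=(\sum_i\xi'\Sigma_iv)^2\le(\sum_is_i^{-1}\xi'\Sigma_i\xi)(\sum_is_iv'\Sigma_iv)$ by maximizing over $v$.

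### S1.1 Proof of Theorem 3.1

**Step 1: A comparison inequality.** Fix $1\le k\le n-K-1$. Let $\mathcal E$ be a uniform $k$-dimensional subspace of $\mathbb R^n$, let $\zeta\in(0,1]$ be independent of it, and put $Y=\zeta P_{\mathcal E}$. For each $u\in\mathbb R^n$, $u'Yu$ has the law of $s\|u\|^2$. Here $s=\zeta B$, with $B\sim\mathrm{Beta}(k/2,(n-k)/2)$ independent of $\zeta$. Define

$$Z(u)=Ee^{-u'Yu/2}=Ee^{-s\|u\|^2/2}.$$

Let $Q_u$ be the law of $(\zeta,\mathcal E)$ reweighted by $e^{-u'Yu/2}/Z(u)$. Call the law of a $K$-dimensional subspace $\mathcal S$ *admissible* if, for every $u$, it can be coupled with $Q_u$ so that $\mathcal E\perp\mathcal S$, measurably in $u$.

Suppose the $\mathcal S_i$ are independent with admissible laws. Fix $\epsilon>0$, and draw $\vartheta\in\mathbb R^J$ from the density proportional to

$$e^{-\epsilon\|\vartheta\|^2/2}\prod_iZ(W_i\vartheta).$$

The matrix $V=E\vartheta\vartheta'$ is finite. Given $\vartheta$, draw the triples $(\mathcal S_i,\zeta_i,\mathcal E_i)$ independently from the couplings with $u=W_i\vartheta$. This construction has three properties.

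- The conditional law of $(\mathcal S_1,\dots,\mathcal S_N)$ is the prescribed product law for every $\vartheta$. So $L$ has its original distribution.
- We have $Y_i\equiv\zeta_iP_{\mathcal E_i}\preceq M_i$.
- The factors $Z(W_i\vartheta)$ cancel in the joint density of $(\vartheta,Y_1,\dots,Y_N)$. So, given the $Y_i$ alone, $\vartheta$ is centered normal with precision $\epsilon I+\sum_iW_i'Y_iW_i$.

Therefore

$$E(\epsilon I+L)^{-1}\preceq E\Big(\epsilon I+\sum_iW_i'Y_iW_i\Big)^{-1}=V. \tag{S.2}$$

Now put $q_i=\|W_i\vartheta\|^2$. Given $\vartheta$, draw $s_i$ independently from the law of $s$ reweighted by $e^{-sq_i/2}/Z(W_i\vartheta)$. The same cancellation shows that, given the $s_i$, $\vartheta$ is centered normal with precision $\epsilon I+\sum_is_i\Sigma_i$. Hence

$$V\preceq E\Big(\sum_is_i\Sigma_i\Big)^{-1},\qquad Eq_i=\operatorname{tr}(\Sigma_iV)\le h\|V\|_{\rm sp}. \tag{S.3}$$

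**Step 2: Nearly uniform laws are admissible.** Take $k=1$, which is allowed because $n\ge K+2$. Take $\zeta=U^4$ with $U$ uniform on $(0,1)$. Put

$$\phi(t)=\int_0^1e^{-v^4t/2}\,dv,\qquad c_1=1/EB^{-1/4}\in(0,1).$$

A change of variable gives $\phi(Bq)\le B^{-1/4}\phi(q)$. Thus, with $q=\|u\|^2$,

$$e^{-1/2}(1+q)^{-1/4}\le\phi(q)\le Z(u)=E\phi(Bq)\le\phi(q)/c_1. \tag{S.4}$$

Under $Q_u$, the line $\mathcal E$ has density $\nu_u=\phi(\|P_{\mathcal E}u\|^2)/Z(u)\ge c_1$. Write $\nu_u=c_1+(1-c_1)\nu_u^*$. Then $\nu_u^*$ is a density that is nonincreasing in $\|P_{\mathcal E}u\|$.

Let $\mathcal S$ have a density $f$ with $|f-1|\le\epsilon_1\equiv c_1\epsilon_0$, where $\epsilon_0$ is from Lemma S.1(ii). Write $f=c_1f^*+(1-c_1)$, so that $|f^*-1|\le\epsilon_0$. Couple $f^*$ with a uniform line by Lemma S.1(ii), and couple a uniform $\mathcal S$ with $\nu_u^*$ by Lemma S.1(i). Mix the two couplings with weights $c_1$ and $1-c_1$. Finally draw $\zeta$ from its conditional law given $\mathcal E$ under $Q_u$. This shows that $f$ is admissible.

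**Step 3: Bounding $V$.** Continue with the choices of Step 2. Since $P(s\le x)\le x^{1/4}/c_1$, (S.4) gives

$$P\big((1+q_i)s_i\le t\mid\vartheta\big)\le e^{1/2}t^{1/4}/c_1.$$

Given $\vartheta$, we can therefore couple the $s_i$ with independent uniform variables $U_i$ so that $s_i\ge c_2U_i^4/(1+q_i)$, where $c_2=c_1^4e^{-2}$.

Let $h\le1/128$. The matrix $\mathcal K$ with entries $\operatorname{tr}(\Sigma_i\Sigma_j)\ge0$ has row sums at most $h$. Define

$$\varrho=\sum_{l\ge0}(64\mathcal K)^l(1+q_1,\dots,1+q_N)'.$$

Then $\varrho_i=1+q_i+64(\mathcal K\varrho)_i$, and $E\varrho_i\le2(1+h\|V\|_{\rm sp})$ by (S.3).

Let $R=(\sum_i\Sigma_i/\varrho_i)^{-1}$. By (S.1), $R\preceq\sum_i\varrho_i\Sigma_i$. The matrices $A_i=R^{1/2}\Sigma_iR^{1/2}/\varrho_i$ sum to $I$, and

$$\operatorname{tr}A_i\le(\mathcal K\varrho)_i/\varrho_i\le1/64.$$

Since $s_i\ge c_2U_i^4/\varrho_i$, Lemma S.2 applied conditionally on $\vartheta$ yields

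$$E\Big[\Big(\sum_is_i\Sigma_i\Big)^{-1}\,\Big|\,\vartheta\Big]\preceq\frac{256}{c_2}R\preceq\frac{256}{c_2}\sum_i\varrho_i\Sigma_i.$$

With $C_2=512/c_2$, (S.3) now gives $\|V\|_{\rm sp}\le C_2(1+h\|V\|_{\rm sp})$. If $h\le h_1\equiv1/(2C_2)$, then $\|V\|_{\rm sp}\le2C_2$. Letting $\epsilon\downarrow0$ in (S.2) shows that $L$ is almost surely nonsingular and $EL^{-1}\preceq2C_2I$. This proves the theorem when all the densities are within $\epsilon_1$ of one.

**Step 4: General laws.** By Lemma S.3, $\mathcal S_i$ has a density $f_i\ge c$ with Lipschitz constant at most $C$. For a $K$-dimensional subspace $\mathcal R$ and $\sigma\in(0,1)$, put $G_{\mathcal R}=P_{\mathcal R}+\sigma M_{\mathcal R}$. Let $\pi_\sigma(\cdot\mid\mathcal R)$ be the density of the image of a uniform subspace under $G_{\mathcal R}$.

By rotation invariance and Fubini's theorem, $\int\pi_\sigma(\mathcal S\mid\mathcal R)\,d\mathcal R=1$. For the same reason, $\int\operatorname{dist}(\mathcal S,\mathcal R)\pi_\sigma(\mathcal S\mid\mathcal R)\,d\mathcal R$ does not depend on $\mathcal S$ and equals the expected distance of that image from $\mathcal R$. This distance tends to zero as $\sigma\to0$. Consequently

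$$f_{i\sigma}(\mathcal S)\equiv\int f_i(\mathcal R)\pi_\sigma(\mathcal S\mid\mathcal R)\,d\mathcal R$$

satisfies $f_i/f_{i\sigma}\to1$, uniformly in $i$ and $\mathcal S$.

Given $\mathcal S_i$, draw $\mathcal R_i$ from the density $f_i(\mathcal R)\pi_\sigma(\mathcal S_i\mid\mathcal R)/f_{i\sigma}(\mathcal S_i)$, independently across $i$. Put $G_i=G_{\mathcal R_i}$. Given all the $\mathcal R_i$, the subspaces $\tilde{\mathcal S}_i=G_i^{-1}\mathcal S_i$ are independent, with densities proportional to $(f_i/f_{i\sigma})(G_i\,\cdot)$. Fix $\sigma$ so small that these densities are within $\epsilon_1$ of one.

Let $\tilde W_i=\sigma G_i^{-1}W_i$ and $\Xi=\sum_i\tilde W_i'\tilde W_i$. The eigenvalues of $\sigma G_i^{-1}$ lie in $[\sigma,1]$. Hence $\Xi\succeq\sigma^2I$, and the normalized blocks $\tilde W_i\Xi^{-1/2}$ have leverage at most $h/\sigma^2$. Also $\operatorname{dist}(u,G_i\tilde{\mathcal S}_i)\ge\sigma\operatorname{dist}(G_i^{-1}u,\tilde{\mathcal S}_i)$ for every $u$, so

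$$L\succeq\sum_i\tilde W_i'M_{\tilde{\mathcal S}_i}\tilde W_i.$$

If $h\le\sigma^2h_1$, Step 3 applies conditionally on the $\mathcal R_i$ and gives $EL^{-1}\preceq2C_2\sigma^{-2}I$. ∎

**Lemma S.1.** *Let $1\le k\le n-K-1$.*

*(i) Suppose a law on $k$-dimensional subspaces has a density that is a nonincreasing function of $\|P_{\mathcal E}u\|$. Then it can be coupled with a uniform $K$-dimensional $\mathcal S$ so that $\mathcal E\perp\mathcal S$.*

*(ii) There is $\epsilon_0=\epsilon_0(n,K)\in(0,1)$ such that any density $f$ of $\mathcal S$ with $|f-1|\le\epsilon_0$ can be coupled with a uniform line $\mathcal E\perp\mathcal S$.*

**Lemma S.2.** *Let $A_i\succeq0$, $\sum_iA_i=I$ and $\|A_i\|_{\rm sp}\le1/64$. For independent uniform variables $U_i$ on $(0,1)$, we have $E(\sum_iU_i^4A_i)^{-1}\preceq256I$.*

**Lemma S.3.** *Under Assumption 3.1 with $T\ge K+3$, $\mathcal S_i$ has a density $f_i\ge c$ with Lipschitz constant at most $C$. Moreover $EM_i\succeq cI$ and $E\|w_i\|^{5/2}\le C$.*

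### S1.2 Proof of Theorem 3.2

It suffices to construct balancing weights $\chi^*$ with $E\sum_i\|\chi_i^*\|^{5/2}\le CN$. The first two bounds then follow from minimality and Hölder's inequality. The remaining claims follow from (2.3) and Assumption 3.2.

Let $w_i^c=w_i-M_i(EM_i)^{-1}Ew_i$. These vectors are independent and centered, with $\dot{\mathbf x}_i'w_i^c=a$ and $E\|w_i^c\|^{5/2}\le C$. Take the partition $[N]=\mathcal A\cup\mathcal B$ of Lemma S.4. For $i\in\mathcal B$ set

$$\chi_i^*=w_i^c-M_iW_iL_{\mathcal B}^{-1}\sum_{j\in\mathcal A}W_j'w_j^c,$$

and define $\chi_i^*$ for $i\in\mathcal A$ with the two sets exchanged. These weights satisfy (2.2).

Given the regressors in $\mathcal B$, the sum over $j\in\mathcal A$ has independent centered terms. The Marcinkiewicz–Zygmund and Minkowski inequalities bound the conditional moment of order $5/2$ of $\|\chi_i^*-w_i^c\|$ by

$$C\Big(\sum_{j\in\mathcal A}\|W_iL_{\mathcal B}^{-1}W_j'\|^2\Big)^{5/4}\le C\big(\operatorname{tr}\Sigma_iL_{\mathcal B}^{-2}\big)^{5/4}\le C\operatorname{tr}\big(\Sigma_iL_{\mathcal B}^{-5/2}\big).$$

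The last step is Jensen's inequality with $\operatorname{tr}\Sigma_i\le1$. Since $L_{\mathcal B}\preceq I$, the sum over $i$ is at most $C\operatorname{tr}L_{\mathcal B}^{-5}$, whose expectation is at most $CJ\le CN$. The set $\mathcal A$ is treated in the same way. ∎

**Lemma S.4.** *Let $T\ge K+3$ and let Assumption 3.1 hold. Write $L_{\mathcal I}=\sum_{i\in\mathcal I}W_i'M_iW_i$ and $\Gamma_i=W_iL_{-i}^{-1}W_i'$. If $h\le h_0$, there is a partition $[N]=\mathcal A\cup\mathcal B$, depending only on the $W_i$, such that*

$$EL_{\mathcal I}^{-1}\preceq CI,\qquad E\operatorname{tr}L_{\mathcal I}^{-5}\le CJ\qquad(\mathcal I=\mathcal A,\mathcal B).$$

*Moreover $E\operatorname{tr}\Gamma_i\le Ch$ and $\sum_iE(\operatorname{tr}\Gamma_i)^5\le Ch^5N$.*

### S1.3 Proof of Theorem 3.3

**Step 1: Properties of the weights.** We show that, for every sequence $\gamma_N\to\infty$,

$$\sum_i\|\chi_i\|^2=O_p(N),\qquad\max_i\|\chi_i\|^2=o_p(N),\qquad\sum_{i\notin\mathcal G}\|\chi_i\|^2=o_p(N), \tag{S.5}$$

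where $\mathcal G=\{i:\operatorname{tr}\Gamma_i\le\gamma_N\}$. By Lemma S.4, $|\mathcal G^c|=O_p(N/\gamma_N)$. In case (a), (S.5) follows from Theorem 3.2 and Hölder's inequality.

In case (b), put $v=(EL)^{-1}E\bar w$ and $\chi_i^0=w_i-M_iW_iv$. Lemma S.3 gives $\|v\|^2\le CN$. Hence $\sum_iE\|\chi_i^0\|^2\le CN$ and

$$\max_i\|\chi_i^0\|^2\le2\max_i\|w_i\|^2+ChN=o_p(N).$$

Since $\chi_i^0$ is independent of $\Gamma_i$, we also have $E\sum_{i\notin\mathcal G}\|\chi_i^0\|^2\le CN/\gamma_N$. So $\chi^0$ satisfies (S.5).

The vector $\rho=\sum_iW_i'\chi_i^0$ has mean zero. It therefore equals $\rho_{\mathcal A}+\rho_{\mathcal B}$, where $\rho_{\mathcal I}=\sum_{i\in\mathcal I}W_i'(\chi_i^0-E\chi_i^0)$ and $E\|\rho_{\mathcal I}\|^2\le ChN$. By (2.4), $\chi_i^{MG}-\chi_i^0=-M_iW_iL^{-1}\rho$. Independence of the two halves and Lemma S.4 give

$$E\sum_i\|\chi_i^{MG}-\chi_i^0\|^2=E\rho'L^{-1}\rho\le2E\rho_{\mathcal A}'L_{\mathcal B}^{-1}\rho_{\mathcal A}+2E\rho_{\mathcal B}'L_{\mathcal A}^{-1}\rho_{\mathcal B}\le ChN.$$

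As $h\to0$, (S.5) holds for $\chi^{MG}$.

**Step 2: Part (i).** Write $\eta_i$ for $a'\eta_i$, and put $\varepsilon_i=\chi_i'\dot{\mathbf u}_i$. By (2.2), $\|\chi_i\|\ge1/\|\dot{\mathbf x}_i\|$. Assumptions 3.1(i) and 3.2(i) then give $\Omega_{1N}\ge c$ with probability tending to one.

By (S.5) and the Berry–Esseen inequality, the conditional distribution function of $(N\Omega_{1N})^{-1/2}\sum_i\varepsilon_i$ given $\mathcal F_N$ converges uniformly to the standard normal one, in probability. This proves the first claim.

The central limit theorem for the i.i.d. sequence $\eta_i$ is mixing (Häusler and Luschgy, 2015). Thus $N^{-1/2}\sum_i\eta_i$ is asymptotically independent of any sequence that converges in probability, and in particular of $\Omega_{1N}$. Both quantities are $\mathcal F_N$-measurable, so the second claim follows.

**Step 3: Part (ii).** We have $\tilde b_i-b^0=g_i+e_i$, where

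$$g_i=\eta_i+\varepsilon_i,\qquad e_i=\sum_{j\ne i}c_{ij}'\dot{\mathbf u}_j,\qquad c_{ij}=-M_jW_jL_{-i}^{-1}W_i'\chi_i.$$

Note that $\sum_{j\ne i}\|c_{ij}\|^2=\chi_i'\Gamma_i\chi_i$.

Choose $\gamma=\gamma_N\to\infty$ so slowly that $\gamma\le\log N$ and $\gamma\max_i\|\chi_i\|^2=o_p(N)$. Conditional Chebyshev and Markov inequalities, (S.5) and the fourth moment conditions give

$$\sum_ig_i=O_p(N^{1/2}),\qquad\sum_ig_i^2=N\Omega_N+o_p(N),\qquad\sum_{i\notin\mathcal G}g_i^2=o_p(N),\qquad\sum_{i\in\mathcal G}e_i^2=O_p(\gamma N). \tag{S.6}$$

Let $\bar g$ and $\bar e$ be averages over $\mathcal G$. By (S.6), the bound on $|\mathcal G^c|$ and the Cauchy–Schwarz inequality, $\bar g=o_p(\gamma^{-1/2})$ and $\bar e=O_p(\gamma^{1/2})$. Therefore

$$(N-1)\hat\Omega\ge\sum_{i\in\mathcal G}(g_i-\bar g+e_i-\bar e)^2\ge N\Omega_N+2\sum_{i\in\mathcal G}(\varepsilon_i+\eta_i)e_i-o_p(N).$$

It remains to show that both cross terms are $o_p(N)$.

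The sum $\sum_{\mathcal G}\varepsilon_ie_i$ is a bilinear form in the errors with no diagonal blocks. Its conditional second moment is at most

$$C\sum_{i\in\mathcal G}\|\chi_i\|^2\chi_i'\Gamma_i\chi_i\le C\gamma\max_i\|\chi_i\|^2\sum_i\|\chi_i\|^2=o_p(N^2).$$

For the other sum, use the identity $L_{-i}^{-1}W_i'=L^{-1}W_i'(I+M_i\Gamma_i)$. The coefficient of $\dot{\mathbf u}_j$ in $\sum_{\mathcal G}\eta_ie_i$ is

$$-M_jW_jL^{-1}\sum_{i\in\mathcal G}\eta_iW_i'(I+M_i\Gamma_i)\chi_i+\mathbf 1\{j\in\mathcal G\}\,\eta_jM_j\Gamma_j\chi_j.$$

The squared norms of these coefficients sum to at most

$$C\gamma^2\|L^{-1}\|_{\rm sp}\max_i\eta_i^2\sum_i\|\chi_i\|^2.$$

Lemma S.4 gives $\|L^{-1}\|_{\rm sp}=O_p(N^{1/5})$, and $\max_i\eta_i^2=O_p(N^{1/2})$. So this conditional variance is also $o_p(N^2)$. The coverage statements now follow from part (i).

**Step 4: Part (iii).** By (S.6) and the triangle inequality for sample standard deviations, $|\hat\Omega^{1/2}-\Omega_N^{1/2}|\le\Delta_N+o_p(1)$, where $\Delta_N^2=\sum_ie_i^2/(N-1)$. Also

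$$E(\Delta_N^2\mid\mathcal F_N)\le CN^{-1}\sum_i\|\chi_i\|^2\operatorname{tr}\Gamma_i.$$

In case (a), Hölder's inequality with exponents $5/4$ and $5$, Theorem 3.2 and Lemma S.4 give $E\Delta_N^2\le Ch$.

In case (b), $L$ is a sum of independent positive semidefinite matrices of norm at most $h$, and $EL\succeq cI$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $P(\lambda_{\min}(L)\le c/2)\le Je^{-c/(8h)}$. If $h\log N\to0$, it follows that $\max_i\operatorname{tr}\Gamma_i=O_p(h)$, and hence $\Delta_N=o_p(1)$. ∎

### S1.4 Proof of Theorem 4.1

(i) The $\mathcal S_i$ are uniform. In Step 1 of Section S1.1, take $\zeta=1$ and $k=n-K-1>2$. The uniform law is admissible by Lemma S.1(i), so (S.2) and (S.3) hold.

Given $\vartheta$, $s_i$ has density proportional to $s^{k/2-1}(1-s)^{(n-k)/2-1}e^{-sq_i/2}$. The function $s^{k/2-1}(1-s)^{(n-k)/2}e^{-sq_i/2}$ vanishes at $0$ and $1$. Integrating its derivative gives

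$$(k-2)\,E\Big[\frac{1-s_i}{s_i}\,\Big|\,\vartheta\Big]=n-k+q_iE[1-s_i\mid\vartheta].$$

Hence $E(s_i^{-1}\mid\vartheta)\le(n-2+q_i)/(k-2)$. By (S.1) and (S.3),

$$\|V\|_{\rm sp}\le\frac{n-2+h\|V\|_{\rm sp}}{k-2},$$

so $\|V\|_{\rm sp}\le(n-2)/(k-2-h)=\kappa$. Letting $\epsilon\downarrow0$ in (S.2) proves the first bound.

Changing the sign of $\dot{\mathbf x}_i$ changes the sign of $w_i$ and leaves $L$ unchanged. Also $\|w_i\|$ is independent of $\mathcal S_i$. Thus

$$E\bar w'L^{-1}\bar w=\sum_iE\,w_i'W_iL^{-1}W_i'w_i\le\omega E\operatorname{tr}L^{-1}\le\omega\kappa J.$$

The second bound follows from (2.4).

(ii) Give each unit its own polynomial trend of degree $T-K-2$. Then $h_i=T-K-2$, and the regression separates across units. The variables $\|\chi_i^{MG}\|^{-2}$ are i.i.d. chi-square with $n-h_i-K+1=2$ degrees of freedom. Their reciprocals have infinite mean, and the strong law gives the claim. ∎

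### S1.5 Proof of Theorem 4.2

(i) Fix an integer $m\ge\max(2,2T/h)$ and put $r=m(T-2)$. There is a base firm, whose effect is normalized to zero. The other firms form a tree with levels $0,\dots,D$ and one root.

Each tree firm employs $m$ workers of its own in period 1. All workers are at the base firm in period $T$. A worker at level $l<D$ spends periods $2,\dots,T-1$ at $T-2$ distinct new firms of level $l+1$. Workers at level $D$ spend those periods at the base firm. There are $mr^l$ workers at level $l$, so $N\le r^{D+1}$.

Contrasting periods $1$ and $T$ shows that $\sum_i\dot{\mathbf z}_i'\dot{\mathbf z}_i\succeq(m/2)I$. Hence $h_i\le2T/m\le h$.

The level-$D$ slopes are identified from periods $2,\dots,T$. They identify the level-$D$ firm effects, which identify the slopes at level $D-1$, and so on. Thus $L$ is almost surely nonsingular.

Put $d_{it}=x_{it}-x_{iT}$. We construct numbers $b_i$ and $\delta_j$, starting from $\delta_{\rm root}=-1$. For a worker whose first employer is $j$, set $b_i=-\delta_j/d_{i1}$. If that worker visits a new firm in period $t$, give it the effect $-b_id_{it}$. Let $j(i,t)$ denote the employer of worker $i$ in period $t$. The numbers

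$$\xi_{it}=b_id_{it}+\delta_{j(i,t)}$$

vanish except for level-$D$ workers in periods $2,\dots,T-1$. By (2.2) with $a=1$, $\sum_ib_i=\sum_i\chi_i'\Psi'\xi_i$. Therefore

$$\sum_i\|\chi_i^{MG}\|^2\ge\Big(\sum_ib_i\Big)^2\Big/\sum_{i,t}\xi_{it}^2. \tag{S.7}$$

Here $d_{i1}\sim N(1,2\sigma^2)$, and $d_{it}\sim N(0,2\sigma^2)$ for $1<t<T$. The moment $E|d_{i1}|^{-1/2}$ stays bounded as $\sigma\to0$. So $\varpi\equiv E|d_{i2}/d_{i1}|^{1/4}\to0$ by the Cauchy–Schwarz inequality. Independence across workers gives

$$E\sum_{i\text{ at level }l}|b_i|^{1/4}\le Cm(r\varpi)^l,\qquad E\sum_{i,t}|\xi_{it}|^{1/4}=(r\varpi)^{D+1}.$$

Choose $\sigma$, independently of $D$, so small that $r\varpi\le1/r$ and each of the following events has probability at least $0.9$:

- all level-0 workers have $b_i\ge1/2$;
- $\sum|b_i|^{1/4}\le1/2$, the sum being over all other workers;
- $\sum_{i,t}|\xi_{it}|^{1/4}\le10/N$.

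The last two use Markov's inequality. On the intersection, $\sum_ib_i\ge1/2$ and $\sum_{i,t}\xi_{it}^2\le(10/N)^8$. Now apply (S.7).

(ii) All units of a given cell have the same $\dot{\mathbf x}_i$ with probability $2^{1-m}\ge N^{-1/2}$. There are $N/m$ independent cells, so this occurs in some cell with probability tending to one. In that cell, (2.2) requires both $\sum\chi_i=0$ and $\dot{\mathbf x}'\sum\chi_i=ma$, which is impossible. ∎

## S2 Proofs of the Technical Lemmas

### S2.1 Proof of Lemma S.1

Define the *reference law* by taking $\mathcal S$ uniform and then $\mathcal E$ uniform within $\mathcal S^\perp$. Under it, $\mathcal E$ is marginally uniform.

(i) If $u=0$, use the reference law. Otherwise note that $\|P_{\mathcal E}u\|\le\|M_{\mathcal S}u\|$ under the reference law. Reweighting by a nonincreasing function makes $\|P_{\mathcal E}u\|$ stochastically smaller. Quantile coupling therefore gives variables $r_1\le r_2$ with the required laws of $\|P_{\mathcal E}u\|$ and $\|M_{\mathcal S}u\|$.

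Choose $\mathcal S$ with $\|M_{\mathcal S}u\|=r_2$. Since $1\le k<\dim\mathcal S^\perp$, the quantity $\|P_{\mathcal E}u\|$ takes every value in $[0,r_2]$ as $\mathcal E$ ranges over the $k$-dimensional subspaces of $\mathcal S^\perp$. Choose one with value $r_1$. Both choices can be made by explicit plane rotations, and hence measurably.

Apply to the pair an independent Haar-distributed orthogonal map that fixes $u$. Such maps act transitively on each level set of $\|M_{\mathcal S}u\|$ and of $\|P_{\mathcal E}u\|$. So the marginals are the required ones.

(ii) Let $k=1$. Under the reference law, define

$$\mathsf A\psi=E[\psi(\mathcal S)\mid\mathcal E],\qquad\mathsf B\varphi=E[\varphi(\mathcal E)\mid\mathcal S].$$

Both operators preserve means and contract the supremum norm.

The operator $\mathsf{AB}$ is the transition operator of the chain on lines $\mathcal E\to\mathcal S\to\mathcal E'$. Its kernel is invariant under orthogonal maps fixing $\mathcal E$. The squared cosine $t$ between the two lines is $\mathrm{Beta}(\frac12,\frac{n-K-1}2)$, whereas for a uniform line it is $\mathrm{Beta}(\frac12,\frac{n-1}2)$. The transition density is thus $c_0(1-t)^{-K/2}\ge c_0>0$. It follows that $\mathsf{AB}$ contracts mean-zero functions by the factor $1-c_0$.

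Consequently $\psi=\sum_{l\ge0}(\mathsf{BA})^l(f-1)$ converges, solves $\psi-\mathsf{BA}\psi=f-1$, and satisfies $\|\psi\|_\infty\le(1+1/c_0)\epsilon_0$. Choose $\epsilon_0$ so that this bound equals $1/2$. Reweight the reference law by the nonnegative function

$$1+\psi(\mathcal S)-\mathsf A\psi(\mathcal E).$$

Its conditional mean is $1$ given $\mathcal E$ and $f(\mathcal S)$ given $\mathcal S$. ∎

### S2.2 Proof of Lemma S.2

Put $H=\sum_iU_i^4A_i$ and $D_l=\sum_i\mathbf 1\{U_i\le2^{-l}\}A_i$. Then $H\succeq16^{-l}(I-D_l)$ and $0\preceq D_l\preceq I$. Hence, for every $v$,

$$\|H^{-1/2}(I-D_l)v\|\le4^l\|v\|. \tag{S.8}$$

Given a unit vector $\xi_0$, define recursively

$$v_l=(I-\tfrac12D_{l-1})^{-1}\xi_{l-1},\qquad\xi_l=\xi_{l-1}-(I-D_l)v_l=(D_l-\tfrac12D_{l-1})v_l.$$

Clearly $\|v_l\|\le2\|\xi_{l-1}\|$. Given the indicators up to level $l-1$, the matrix $D_l-\frac12D_{l-1}$ is a sum of some of the $\frac12A_i$ with independent symmetric signs. Therefore

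$$E\|\xi_l\|^2\le\tfrac14E\sum_i\|A_iv_l\|^2\le\tfrac1{256}E\|v_l\|^2\le\tfrac1{64}E\|\xi_{l-1}\|^2.$$

Almost surely $D_l=0$ for all large $l$, and then $\xi_{l+1}=0$. Thus $\xi_0=\sum_{l\ge1}(I-D_l)v_l$. By (S.8) and Minkowski's inequality,

$$(E\,\xi_0'H^{-1}\xi_0)^{1/2}\le\sum_{l\ge1}4^l\cdot2\cdot8^{-(l-1)}=16.\qquad∎$$

### S2.3 Proof of Lemma S.3

Let the columns of $O$ be an orthonormal basis of $\mathcal S$. The linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1) gives

$$f_i(\mathcal S)=c_{n,K}\int_{\mathbb R^{K\times K}}p_i(OG)\,|\det G|^{n-K}\,dG.$$

Assumption 3.1(i) gives $f_i\ge c$. Hence $EM_i\succeq c(1-K/n)I$.

By Assumption 3.1(ii), the derivative of the integrand along a unit-speed path of $O$ is bounded by $C(1+\|G\|)^{-nK-1}\|G\|^{K(n-K)}$. This is integrable on $\mathbb R^{K\times K}$, which gives the Lipschitz bound.

Finally, $\|x(x'x)^{-1}a\|^{5/2}$ is homogeneous of degree $-5/2$ in $x$. For standard normal $x$, the variable $\|x(x'x)^{-1}a\|^{-2}$ is chi-square with $n-K+1\ge3$ degrees of freedom. So the function has a finite normal expectation, and hence a finite average over the unit sphere. In polar coordinates,

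$$E\|w_i\|^{5/2}\le C\int_0^\infty t^{nK-7/2}(1+t)^{-nK-1}\,dt<\infty.\qquad∎$$

### S2.4 Proof of Lemma S.4

We use the partition theorem of Marcus, Spielman and Srivastava (2015), in the form for arbitrary ranks given by Brändén (2018, Theorems 1.3–1.4) and obtained independently by M. Cohen. It states the following. If $\Sigma_i\succeq0$, $\sum_i\Sigma_i=I$ and $\operatorname{tr}\Sigma_i\le h$, then for each $r\ge2$ the indices can be partitioned into $r$ groups, each with sum at most $r^{-1}(1+\sqrt{rh})^2I$.

Take $r=12$. For small $h$, subtracting the other eleven sums from $I$ shows that each group has sum at least $I/24$. After renormalization, each group has leverage at most $24h$. Theorem 3.1 then shows that the twelve independent group matrices $L_1,\dots,L_{12}$ satisfy $EL_l^{-1}\preceq CI$. Let $\mathcal A$ be the union of the first six groups and $\mathcal B$ the union of the rest. The first bound follows.

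Fix $\lambda>0$, and let $P_l$ be the spectral projection of $L_l$ on $[0,144\lambda]$. Then $EP_l\preceq144\lambda EL_l^{-1}\preceq C\lambda I$.

Let $v$ be a unit eigenvector of $L_{\mathcal A}$ with eigenvalue at most $\lambda$. For $l\le6$ we have $v'L_lv\le\lambda$, so $\|v-P_lv\|\le1/12$. By telescoping, $\|P_6\cdots P_1v\|\ge1/2$. The number of eigenvalues of $L_{\mathcal A}$ in $[0,\lambda]$ is therefore at most $4\|P_6\cdots P_1\|^2$. By independence, its expectation is at most $4J(C\lambda)^6$. Integrating over $\lambda$ gives $E\operatorname{tr}L_{\mathcal A}^{-5}\le CJ$. The same argument applies to $\mathcal B$.

Let $\mathcal I$ be the half that does not contain $i$. Then $L_{-i}\succeq L_{\mathcal I}$, so $\operatorname{tr}\Gamma_i\le\operatorname{tr}(\Sigma_iL_{\mathcal I}^{-1})$ and $E\operatorname{tr}\Gamma_i\le Ch$. Jensen's inequality gives

$$(\operatorname{tr}\Gamma_i)^5\le h^4\operatorname{tr}(\Sigma_iL_{\mathcal I}^{-5}).$$

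Summing over $i$ and using $J\le Nh$ proves the last bound. ∎
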